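\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt,leftmargin=*}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Grw}{G^{\mathrm{rw}}}

\begin{document}

\title{Greedy Is Enough Without Sparsity:\\ The Sharp Cost of Action Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent with a very large library of actions is usually deployed with a short menu of them. In the contextual linear reward model, such pruning has been justified by assuming that all but \(k\) actions have no effect. We ask what greedy pruning loses when every action may matter. The value of a menu is submodular, so the classical guarantee is \(1-1/e\).

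We prove that for every centered log-concave state distribution and every reward matrix, the greedy menu of size \(k\) earns at least a fraction \(1-1/(\log k-1)\) of the best menu of that size. The bound is independent of the dimension and of the number of actions, and the order of the loss is attained by standard Gaussian states. A consequence is a randomized polynomial-time approximation scheme for choosing \(k\) arbitrarily correlated centered Gaussian variables with the largest expected maximum.

For mixtures of \(K\) centered log-concave distributions, we determine the best relative loss achievable in polynomial time as \(k/K\to\infty\). It is
\[
\frac{\log\frac{e}{e-1}+o(1)}{\log(k/K)},
\]
and half of this for Gaussian components. A reweighted greedy procedure attains it, and any smaller constant is NP-hard. Sub-Gaussian tails do not suffice: under them, greedy pruning can lose a constant fraction.
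\end{abstract}

\section{Introduction}

A tool-using language model may have thousands of actions available and room to consider only a few hundred. The designer therefore fixes a menu, and the agent picks from it once the state is known. A good menu offers, in most states, some action that is nearly as good as the best one in the library.

Majumdar \cite{majumdar} studies this reduction in a model where action \(j\) has mean reward \(\langle W^\star_j,z\rangle\) in latent state \(z\). That work assumes that only \(k\) rows of \(W^\star\) are nonzero, proposes a greedy method for finding them, and attributes the success of pruning to this sparsity. Real libraries, however, contain many tools that are useful and partly redundant. There is then no support to recover, but there is still a best menu of size \(k\). \emph{Is greedy still enough when nothing is sparse?}

General theory gives a limited answer. The value of a menu is monotone and submodular, so greedy selection earns a fraction \(1-1/e\) of the optimum \cite{nwf}. For arbitrary state distributions, no efficient method does better unless \(\mathrm{P}=\mathrm{NP}\) \cite{feige}. We show that for centered log-concave states, which include the Gaussian states of \cite[Section~5]{majumdar}, the fraction tends to one as the menu grows, uniformly over all reward matrices. The reason is that under a log-concave law, an action that rarely wins can only win by a small margin.

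Our results are the following.
\begin{itemize}
\item Under any centered log-concave law, greedy pruning loses at most a fraction \(1/(\log k-1)\) of the optimum (Theorem~\ref{thm:greedy}). This order is attained by \(\mathcal N(0,I_d)\) (Theorem~\ref{thm:tight}).
\item Under a mixture of \(K\) such laws, a reweighted greedy procedure loses at most a fraction \((c_\star+o(1))/\log(k/K)\), where
\[
c_\star=\log\frac{e}{e-1}\approx0.459 .
\]
The constant is \(c_\star/2\) for Gaussian components (Theorem~\ref{thm:reweighted}). Both constants are optimal among efficient algorithms (Theorem~\ref{thm:hard}).
\item The guarantees persist when the model is learned from data. For fixed \(K\) they give a polynomial-time approximation scheme (Theorem~\ref{thm:data}).
\item The sub-Gaussian state assumption of \cite[Section~4]{majumdar} does not suffice. Under it, greedy pruning can lose one sixth of the optimum as \(k\to\infty\) (Theorem~\ref{thm:subg}).
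\end{itemize}

The closest earlier work concerns choosing \(k\) random variables with the largest expected maximum. Approximation schemes are known when the variables are \emph{independent} \cite{chen,mehta,segev}. For correlated Gaussian variables, greedy selection is usually justified by submodularity \cite{wilson}, and we know of no earlier approximation scheme. Zhou, Kozdoba and Mannor \cite{zhou} study essentially our objective for Gaussian and sub-Gaussian rewards. They bound the additive loss of a sampled menu against the full library in terms of covering numbers, whereas we compare with the best menu of equal size. De, Nadimpalli, O'Donnell and Servedio \cite{de} approximate a Gaussian supremum by a maximum of boundedly many terms with added constants. Such constants cannot be added to an agent's rewards. We credit individual proof techniques where they are used.

\subsection{Interpretation in Agentic LLM Systems}

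\paragraph{Latent state.}
The vector \(z\) is an embedding of the current request. A mixture component is a family of tasks, which may occupy its own subspace.

\paragraph{Menu.}
The menu is the list of tools exposed in a deployment. Its size \(k\) is a budget chosen by the designer.

\paragraph{Greedy pruning.}
The list is built one tool at a time, each time adding the tool that most improves average performance given those already present.

\section{Problem Formulation}

\subsection{Latent State, Actions and Rewards}

We use the reward model of \cite{majumdar}. The actions are \(\cA=\{1,\dots,M\}\). Playing \(a_t\) in state \(z_t\in\R^d\) yields
\[
r_t=\langle W^\star_{a_t},z_t\rangle+\varepsilon_t ,
\]
where the noise has mean zero and the states are independent copies of a random vector \(z\). The matrix \(W^\star\in\R^{M\times d}\) is arbitrary. Write \(X_j=\langle W^\star_j,z\rangle\).

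\subsection{State Distribution}

A probability measure \(P\) is \emph{log-concave} if
\[
P(\theta A+(1-\theta)B)\ge P(A)^\theta P(B)^{1-\theta}
\]
for all Borel sets \(A,B\) and \(0<\theta<1\). Equivalently, \(P\) has a log-concave density on an affine subspace \cite{prekopa,borell}. Examples are Gaussian laws, products of exponential laws, and uniform laws on convex bodies.

\begin{assumption}[Log-concave components]\label{ass}
The law of \(z\) is \(\sum_{c=1}^K\pi_cP_c\), where \(\pi\) is a probability vector and each \(P_c\) is log-concave with mean zero.
\end{assumption}

The weights and covariances are unrestricted. We speak of the \emph{Gaussian case} when every \(P_c\) is Gaussian. To treat both cases at once, set
\[
\nu=1\ \text{ in general},\qquad \nu=2\ \text{ in the Gaussian case}.
\]

\subsection{Objective}

Given a menu \(S\subseteq\cA\), the agent plays its best action or abstains. Abstaining earns zero, as an irrelevant action does in \cite{majumdar}. Define
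\[
X_S=\max\Big\{0,\max_{j\in S}X_j\Big\},\qquad V(S)=\E X_S,\qquad \OPT_k=\max_{|S|\le k}V(S),
\]
with \(X_\emptyset=0\). For a budget \(k\le M\), we seek a menu of at most \(k\) actions with small
\[
\loss(S)=1-V(S)/\OPT_k .
\]
We exclude the trivial case \(\OPT_k=0\). If \(W^\star\) has only \(k\) nonzero rows, its support is an optimal menu.

Logarithms are natural. We write \(\E_c\) and \(V_c\) for expectation and value under \(P_c\), and \(Q\) for the standard normal tail function. For a vector \(x\) indexed by actions, \(x(A)=\sum_{j\in A}x_j\).

\section{Greedy Action Pruning}

This section applies to any state law with finite first moments.

\subsection{Motivation}

Without sparsity, the selection score must account for redundancy. The score of Contextual Block-OMP \cite{majumdar} does not. Its design blocks occupy disjoint rows, so selecting one action leaves the scores of the others unchanged. With isotropic states and a large balanced sample, it returns the \(k\) rows of largest norm. Suppose that \(z\sim\mathcal N(0,I_d)\), that \(k\) rows equal \(2e_1\), and that the others are \(e_2,\dots,e_{k+1}\). The returned menu then has constant value, while \(\OPT_k\sim\sqrt{2\log k}\). We therefore score actions by the value they add.

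\subsection{Coverage Structure}

For nonempty \(A\subseteq\cA\), let \(\omega(A)\) be the expected length of the set of levels \(s>0\) at which \(\{j:X_j>s\}=A\). Integrating over levels gives
\begin{equation}\label{eq:coverage}
V(S)=\sum_A\omega(A)\,\mathbf 1\{A\cap S\neq\emptyset\}.
\end{equation}
In particular, \(V\) is monotone and submodular. For a probability vector \(p\) on \(\cA\), let \(\Phi_r(S,p)\) be the expected value of \(S\) after \(r\) independent draws from \(p\) are added:
\[
\Phi_r(S,p)=V(S)+\sum_{A\cap S=\emptyset}\omega(A)\big[1-(1-p(A))^r\big].
\]
The function \(\Phi(p):=\Phi_k(\emptyset,p)\) is concave on the simplex.

\subsection{Two Greedy Procedures}

Ties are broken in favor of the smallest index.

\medskip
\noindent\textbf{Algorithm: Greedy}
\begin{enumerate}
\item Set \(G_0=\emptyset\).
\item For \(m=1,\dots,k\), obtain \(G_m\) by adding the action \(j\notin G_{m-1}\) that maximizes \(V(G_{m-1}\cup\{j\})\).
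\item Output \(G_k\).
\end{enumerate}

\medskip
\noindent\textbf{Algorithm: Reweighted Greedy}
\begin{enumerate}
\item Let \(p\) be uniform on \(\cA\).
\item For \(m=0,\dots,2k^3M-1\):
\begin{enumerate}
\item \emph{Selection:} choose \(j\) maximizing \(\partial_j\Phi(p)\).
\item \emph{Reweighting:} replace \(p\) by \(\frac{m}{m+2}\,p+\frac{2}{m+2}\,e_j\).
\end{enumerate}
\item \emph{Rounding:} set \(S=\emptyset\). For \(r=k-1,\dots,0\), add the action \(j\in\cA\) that maximizes \(\Phi_r(S\cup\{j\},p)\).
\item Output \(\Grw_k=S\).
\end{enumerate}
\medskip

The second procedure is the Frank--Wolfe method followed by the method of conditional expectations. Maximizing the expected value of a rounded solution, when that expectation is concave, is the convex rounding idea of Dughmi, Roughgarden and Yan \cite{dry}.

\begin{lemma}\label{lem:generic}
For every state law,
\begin{align}
V(G_k)&\ge\frac1k\sum_{m=1}^k\OPT_m,\label{eq:cesaro}\\
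V(\Grw_k)&\ge\max_p\Phi(p)-\OPT_k/k.\label{eq:fw}
\end{align}
\end{lemma}

\begin{proof}
By submodularity, some member of an optimal menu of size \(m\) adds at least \((\OPT_m-V(G_{m-1}))/m\) to \(G_{m-1}\). Hence \(mV(G_m)\ge(m-1)V(G_{m-1})+\OPT_m\), and summing gives \eqref{eq:cesaro}.

Along any segment of the simplex parametrized by \([0,1]\), the second derivative of \(\Phi\) has absolute value at most \(D=k^2V(\cA)\le k^2M\,\OPT_k\). After \(m\) Frank--Wolfe steps, a concave function with this property is within \(2D/(m+2)\) of its maximum \cite[Theorem~1]{jaggi}. Rounding loses nothing, because \(\Phi_{r+1}(S,p)=\sum_jp_j\Phi_r(S\cup\{j\},p)\). This proves \eqref{eq:fw}.
\end{proof}

Inequality \eqref{eq:cesaro} is the argument of \cite{nwf} with a benchmark that changes at each step. The use of optima at several budgets to analyze greedy selection also appears in \cite{rz}.

\subsection{Computational Considerations}

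If the state law has \(n\) atoms, at most \(nM\) of the weights \(\omega(A)\) are nonzero, and they are found by sorting. Both procedures then take polynomially many arithmetic operations. Theorem~\ref{thm:data} reduces the general case to this one.

\section{Theoretical Guarantees}

Assumption~\ref{ass} is in force throughout this section. The terms \(o(1)\) tend to zero as \(k/K\to\infty\), uniformly in \(M\), \(d\), \(W^\star\) and the state law.

\subsection{Auxiliary bounds}

For \(u\ge3\), define
\[
\Lambda(u)=\log u-1\ \text{ in general},\qquad \Lambda(u)=\big(Q^{-1}(1/u)\big)^2\ \text{ in the Gaussian case}.
\]
Then \(\Lambda(u)>0\), and \(\Lambda(u)=\nu\log u-O(\log\log u)\) as \(u\to\infty\).

We use Ehrhard's inequality \cite{ehrhard}: for the standard Gaussian measure \(\gamma\), nonempty open convex sets \(A,B\), and \(0<\theta<1\),
\[
Q^{-1}\big(\gamma(\theta A+(1-\theta)B)\big)\le\theta\,Q^{-1}(\gamma(A))+(1-\theta)\,Q^{-1}(\gamma(B)).
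\]
The first lemma starts from the fact that the winning margin of a linear reward has a log-concave tail. Caplin and Nalebuff \cite{cn} used the same fact to study price competition.

\begin{lemma}[Rare wins have small margins]\label{lem:margin}
Let \(z\) be log-concave, or Gaussian in the Gaussian case. Let \(Y\) be a real-valued, integrable, concave function of \(z\) with \(\E Y\ge-v\). If \(\mu:=\PP(Y>0)\le1/u\) for some \(u\ge3\), then
\[
\E Y_+\le\frac{\mu v}{\Lambda(u)} .
\]
\end{lemma}

\begin{proof}
We may assume \(\mu>0\). In the Gaussian case we may take \(z\) standard, since concavity is preserved by affine substitutions. The sets \(A_s=\{Y>s\}\) are open and convex, and
\[
\theta A_s+(1-\theta)A_{s'}\subseteq A_{\theta s+(1-\theta)s'} .
\]
In general, put \(h(s)=-\log\PP(A_s)\) and let \(\xi\) be standard exponential. In the Gaussian case, put \(h(s)=Q^{-1}(\PP(A_s))\) and let \(\xi\) be standard normal. In the latter case \(h>-\infty\): otherwise some \(A_s\) is the whole space, so \(Y\) is concave and bounded below, hence constant, contradicting \(0<\mu<1\).

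In both cases \(\PP(Y>s)=\PP(\xi>h(s))\), and \(h\) is convex by log-concavity or by Ehrhard's inequality. It is finite near \(0\), because the tail of \(Y\) is right-continuous. Let \(q=h(0)\), and let \(\lambda\) be a subgradient of \(h\) at \(0\). Since \(h(s)<q\) for very negative \(s\), we have \(\lambda>0\).

The bound \(h(s)\ge q+\lambda s\) says that \(Y\) is stochastically dominated by \((\xi-q)/\lambda\). Therefore
\[
v\ge\frac{q-\E\xi}{\lambda},\qquad \E Y_+\le\frac{\E(\xi-q)_+}{\lambda}\le v\,\frac{\E(\xi-q)_+}{q-\E\xi},
\]
where \(q>\E\xi\) because \(\mu\le1/3\). In the exponential case, \(\E(\xi-q)_+=\mu\) and \(q-\E\xi\ge\log u-1\). In the Gaussian case, Mills' inequality gives \(\E(\xi-q)_+=\int_q^\infty Q\le\mu/q\), and \(q\ge Q^{-1}(1/u)\).
\end{proof}

For \(i\in S\), let \(\Delta_i(S)=V(S)-V(S\setminus\{i\})\) be the cost of deleting \(i\). Submodularity alone gives \(\sum_i\Delta_i(S)\le V(S)\). The next lemma gains a logarithmic factor.

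\begin{lemma}[Redundancy of large menus]\label{lem:redundancy}
For every menu \(S\) and every \(u\ge3\), there is a set \(H\subseteq S\) with \(|H|\le Ku\) such that
\[
\sum_{i\in S\setminus H}\Delta_i(S)\le\frac{V(S)}{\Lambda(u)} .
\]
\end{lemma}

\begin{proof}
Let \(Y_i=X_i-X_{S\setminus\{i\}}\). This is a concave function of \(z\), and
\[
\Delta_i(S)=\E(Y_i)_+,\qquad \E_cY_i=-V_c(S\setminus\{i\})\ge-V_c(S).
\]
The events \(\{Y_i>0\}\), \(i\in S\), are disjoint. So the numbers \(\mu_{ic}=P_c(Y_i>0)\) satisfy \(\sum_i\mu_{ic}\le1\) for each \(c\). Let \(H\) consist of the actions with \(\mu_{ic}>1/u\) for some \(c\). Then \(|H|\le Ku\), and Lemma~\ref{lem:margin} gives
\[
\sum_{i\in S\setminus H}\Delta_i(S)\le\sum_c\pi_c\sum_{i\in S\setminus H}\frac{\mu_{ic}V_c(S)}{\Lambda(u)}\le\frac{V(S)}{\Lambda(u)} .\qedhere
\]
\end{proof}

\subsection{Theorem 1: Greedy pruning is asymptotically optimal}

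\begin{theorem}[Loss of Greedy]\label{thm:greedy}
The following hold for every \(W^\star\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every \(u\ge3\), \(\loss(G_k)\le1/\Lambda(u)+Ku/k\). In particular,
\[
\loss(G_k)\le\frac{1+o(1)}{\nu\log(k/K)} .
\]
\item If \(K=1\) and \(k\ge3\), then
\[
V(G_k)\ge\Big(1-\frac1{\log k-1}\Big)\OPT_k
\qquad\text{and}\qquad
V(G_k)\ge\frac{\log k-2}{\log M-1}\,V(\cA).
\]
\item If \(z\) is a centered Gaussian vector, then \(V(G_k)\ge(1-o(1))\sqrt{\log k/\log M}\;V(\cA)\).
\end{enumerate}
\end{theorem}

The two comparisons with the full library are asymptotically equalities for independent centered exponential rewards and for independent standard normal rewards, respectively.

\subsubsection*{Proof of Theorem~\ref{thm:greedy}}

\paragraph{Step 1: The optimum grows slowly.}
Let \(\delta_n=\OPT_n-\OPT_{n-1}\ge0\), and let \(S\) be an optimal menu with exactly \(n\) members. Then \(\Delta_i(S)\ge\delta_n\) for every \(i\in S\). By Lemma~\ref{lem:redundancy},
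\[
(n-Ku)\,\delta_n\le\OPT_n/\Lambda(u).
\]

\paragraph{Step 2: Mixtures.}
By \eqref{eq:cesaro} and Step~1,
\[
\OPT_k-V(G_k)\le\frac1k\sum_{n=1}^k(n-1)\delta_n
\le\frac1k\sum_{n=1}^k\Big(\frac{\OPT_k}{\Lambda(u)}+Ku\,\delta_n\Big)
=\Big(\frac1{\Lambda(u)}+\frac{Ku}{k}\Big)\OPT_k .
\]
Taking \(u=(k/K)/\log^2(k/K)\) completes (a).

\paragraph{Step 3: One component.}
Let \(K=1\) and \(n\ge3\). In the menu \(S\) of Step~1, some \(i\) has \(\PP(Y_i>0)\le1/n\), with \(Y_i\) as in Lemma~\ref{lem:redundancy}. Also \(\E Y_i\ge-\OPT_{n-1}\). Lemma~\ref{lem:margin} gives
\begin{equation}\label{eq:onestep}
\OPT_n\le\Big(1+\frac1{n\Lambda(n)}\Big)\OPT_{n-1}.
\end{equation}
For \(n\ge4\), the inequality \(1/n\le\log n-\log(n-1)\) implies
\[
1+\frac1{n(\log n-1)}\le\frac{\log n-1}{\log(n-1)-1}.
\]
So \(\OPT_n/(\log n-1)\) is nonincreasing for \(3\le n\le M\). For \(m\le k\le n\le M\) it follows that
\[
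\OPT_m\ge\frac{\log m-1}{\log n-1}\,\OPT_n ,
\]
the cases \(m=1,2\) being trivial. Insert this in \eqref{eq:cesaro} and use \(\log k!\ge k\log k-k\). The result is \(V(G_k)\ge\frac{\log k-2}{\log n-1}\OPT_n\). The choices \(n=k\) and \(n=M\) prove (b).

\paragraph{Step 4: One Gaussian component.}
Here \(\Lambda(n)=2\log n-O(\log\log n)\), so \eqref{eq:onestep} gives
\[
\log\frac{\OPT_M}{\OPT_k}\le\sum_{n=k+1}^M\Big(\frac1{2n\log n}+O\Big(\frac{\log\log n}{n\log^2n}\Big)\Big)\le\frac12\log\frac{\log M}{\log k}+o(1).
\]
Together with (a), this proves (c).\hfill\(\square\)

\subsection{Theorem 2: Reweighting attains the optimal constant}

\begin{theorem}[Loss of Reweighted Greedy]\label{thm:reweighted}
For every \(W^\star\), there is a distribution \(p\) on the actions such that \(k\) independent draws from \(p\) have expected value
\begin{equation}\label{eq:randommenu}
\Phi(p)\ge\Big(1-\frac{c_\star+o(1)}{\nu\log(k/K)}\Big)\OPT_k .
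\end{equation}
Consequently,
\[
\loss(\Grw_k)\le\frac{c_\star+o(1)}{\nu\log(k/K)} .
\]
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:reweighted}}

The second claim follows from the first and \eqref{eq:fw}. For the first, we sample from an optimal menu with optimally chosen intensities, and use Lemma~\ref{lem:redundancy} to bound the value lost as the total intensity is reduced. Assume that \(k/K\) is large, and set
\[
L=\log\frac kK,\qquad u=\frac{k}{KL^4},\qquad b=\Big\lceil\frac kL\Big\rceil,\qquad \tau=2\log L,\qquad t=k-\tau b .
\]
Then \(t/k=1-o(1)\), and
\[
\eta:=\frac1{\Lambda(u)}+\frac{Ku}{b}=\frac{1+o(1)}{\nu L}.
\]

\paragraph{Step 1: A small core.}
Let \(B=G_b\). (Reserving a small part of the budget for a greedy core is a device also used in \cite{mehta}.) The greedy gains are nonincreasing. Hence no action adds more than \(V(B)/b\) to \(B\), or to any superset of \(B\).

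Let \(O\) be an optimal menu with exactly \(k\) members, and put \(U=V(B\cup O)\ge\OPT_k\). For \(R\subseteq O\), apply Lemma~\ref{lem:redundancy} to \(B\cup R\), and bound the term of each action in \(H\setminus B\) by \(V(B)/b\). This gives
\begin{equation}\label{eq:allR}
\sum_{i\in R\setminus B}\Delta_i(B\cup R)\le\eta U\qquad\text{for every }R\subseteq O.
\end{equation}

\paragraph{Step 2: Random submenus.}
For a vector \(x\ge0\) supported on \(O\), let \(R_x\) contain each \(i\in O\) independently with probability \(1-e^{-x_i}\). By \eqref{eq:coverage},
\[
F(x):=\E V(B\cup R_x)=V(B)+\sum_{A\cap B=\emptyset}\omega(A)\big(1-e^{-x(A)}\big).
\]
This function is smooth, nondecreasing and concave. Let
\[
D_i=\E\big[V(B\cup R_x\cup\{i\})-V(B\cup(R_x\setminus\{i\}))\big],
\]
which is zero for \(i\in B\). The quantity in brackets does not depend on whether \(i\in R_x\). Hence \(\partial_iF(x)=e^{-x_i}D_i\), and by \eqref{eq:allR},
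\begin{equation}\label{eq:gradient}
\sum_{i\in O}(e^{x_i}-1)\,\partial_iF(x)=\sum_{i\in O}(1-e^{-x_i})D_i=\E\sum_{i\in R_x\setminus B}\Delta_i(B\cup R_x)\le\eta U .
\end{equation}

\paragraph{Step 3: A differential inequality.}
For \(s>0\), let \(\varphi(s)\) be the maximum of \(F(x)\) subject to \(x(O)=s\). The function \(\varphi\) is concave, and \(\varphi(s)\to U\) as \(s\to\infty\).

Let \(x\) attain \(\varphi(s)\), and let \(\lambda=\max_{i\in O}\partial_iF(x)\ge0\). Optimality gives \(\partial_iF(x)=\lambda\) whenever \(x_i>0\). By Jensen's inequality and \eqref{eq:gradient},
\[
\lambda\,k\,(e^{s/k}-1)\le\lambda\sum_{i\in O}(e^{x_i}-1)\le\eta U .
\]
For any \(x'\ge0\) supported on \(O\), concavity gives \(F(x')\le F(x)+\lambda(x'(O)-s)\). So the right derivative of \(\varphi\) at \(s\) is at most \(\lambda\). Integrating,
\begin{equation}\label{eq:integral}
U-\varphi(t)\le\eta U\int_t^\infty\frac{ds}{k(e^{s/k}-1)}=\eta U\log\frac1{1-e^{-t/k}}=(c_\star+o(1))\,\eta U .
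\end{equation}

\paragraph{Step 4: The distribution.}
Let \(x\) attain \(\varphi(t)\), and put \(p=(\tau\mathbf 1_B+x)/k\). This is a probability vector. The quantity \((1-p(A))^k\le e^{-kp(A)}\) is at most \(e^{-\tau}\) if \(A\) meets \(B\), and at most \(e^{-x(A)}\) otherwise. Hence, by \eqref{eq:integral},
\[
\Phi(p)\ge F(x)-e^{-\tau}V(B)\ge\Big(1-\frac{c_\star+o(1)}{\nu L}-\frac1{L^2}\Big)U .
\]
Since \(U\ge\OPT_k\), this proves \eqref{eq:randommenu}.\hfill\(\square\)

\subsection{Theorem 3: Pruning from data}

\begin{theorem}[Sampled states and unknown rewards]\label{thm:data}
Let \(0<\epsilon,\delta<1/2\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that \(W^\star\) and \(\pi\) are known and that each \(P_c\) can be sampled. Both procedures can be run in time polynomial in \(M,d,K,1/\epsilon\) and \(\log(1/\delta)\) so that, with probability at least \(1-\delta\), the lower bounds on value in Theorems~\ref{thm:greedy} and~\ref{thm:reweighted} hold up to an additive \(\epsilon\,\OPT_k\). For fixed \(K\), the problem has a randomized polynomial-time approximation scheme.
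\item Suppose that \(W^\star\) and the state law are unknown, and that \(\|W^\star_j\|_2\le1\) for all \(j\). Suppose also that \(\|z\|_{\psi_2}\le L_z\), that \(\E zz^\top\succeq\kappa I\), and that the noise variables are independent of each other and of the states, with \(\|\varepsilon_t\|_{\psi_2}\le L_\varepsilon\). Then the same bounds hold up to an additive \(\epsilon\), with probability at least \(1-\delta\), after
\[
T=O\big(\epsilon^{-2}M\,(d+\log(M/\delta))\log(2k)\big)
\]
rounds. The implied constant depends only on \(\kappa\), \(L_z\) and \(L_\varepsilon\).
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:data}}

\paragraph{Step 1: Stability.}
Let \(\widehat V\) be the value function of some reward matrix and some finitely supported state law. Suppose that \(|\widehat V(S)-V(S)|\le\zeta\) whenever \(|S|\le k\), and run the procedures on \(\widehat V\). Lemma~\ref{lem:generic} applies to \(\widehat V\) and involves only such menus. So the outputs satisfy \eqref{eq:cesaro} and \eqref{eq:fw} for \(V\), up to an additive \(3\zeta\). Theorems~\ref{thm:greedy} and~\ref{thm:reweighted} use nothing else about the outputs.

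\paragraph{Step 2: Known model.}
Under \(P_c\), the variable \(X_j\) is centered and log-concave. Borell's lemma \cite{borell} gives \(\|X_j\|_{\psi_1}\le C\,\E_c|X_j|=2C\,V_c(\{j\})\) for a universal \(C\). Hence \(\|X_S\|_{\psi_1}\le2Ck\,V_c(S)\) when \(|S|\le k\).

Draw \(O(k^2\epsilon^{-2}(M+\log(K/\delta)))\) samples from each component. Bernstein's inequality and a union bound show that, with probability at least \(1-\delta\), every \(V_c(S)\) with \(|S|\le k\) is estimated to relative error \(\epsilon/3\). Step~1 then applies with \(\zeta=\epsilon\,\OPT_k/3\).

By Theorem~\ref{thm:greedy}(a), Greedy has loss \(O(\epsilon)\) once \(k\ge Ke^{C'/\epsilon}\), for a universal \(C'\). For smaller \(k\), maximize \(\widehat V\) by enumeration. This is an approximation scheme.

\paragraph{Step 3: Unknown model.}
Let \(n=\lceil C_0\epsilon^{-2}(d+\log(M/\delta))\log(2k)\rceil\) with \(C_0\) large. Play each action \(n\) times on a fixed schedule, and compute the least-squares estimates \(\widehat W_j\). Standard sub-Gaussian concentration \cite[Chapters~2 and~4]{vershynin} gives, with probability at least \(1-\delta/2\) and for all \(j\),
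\[
\sum_{t:a_t=j}z_tz_t^\top\succeq\frac{\kappa n}2I,\qquad
\Big\|\sum_{t:a_t=j}\varepsilon_tz_t\Big\|_2\le C\sqrt{n(d+\log(M/\delta))}.
\]
Thus \(\rho:=\max_j\|\widehat W_j-W^\star_j\|_2\le C\sqrt{(d+\log(M/\delta))/n}\le1\). For \(|S|\le k\), replacing \(W^\star\) by \(\widehat W\) changes \(V(S)\) by at most
\[
\E\max_{j\in S}|\langle\widehat W_j-W^\star_j,z\rangle|\le C\rho\sqrt{\log(2k)} .
\]
Next replace the state law by the empirical law of \(Mn\) fresh states. The reward of each such menu under \(\widehat W\) has sub-Gaussian norm at most \(C\sqrt{\log(2k)}\). By Hoeffding's inequality and a union bound over at most \(2^M\) menus, with probability at least \(1-\delta/2\) the values change by at most
\[
C\sqrt{\log(2k)\,(M+\log(1/\delta))/(Mn)} .
\]
For large \(C_0\), the two errors sum to at most \(\epsilon/3\), and Step~1 applies.\hfill\(\square\)

\section{Necessity Results and Lower Bounds}

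We first show that the constants of Theorem~\ref{thm:reweighted} are optimal. We then consider a single component, and finally states that are only sub-Gaussian. Calling a guarantee \emph{NP-hard} means that a polynomial-time algorithm achieving it would give \(\mathrm P=\mathrm{NP}\), or \(\mathrm{NP}\subseteq\mathrm{BPP}\) if the algorithm is randomized with bounded error.

\subsection{A matching computational lower bound}

\begin{theorem}[Optimality of \(c_\star/\nu\)]\label{thm:hard}
Fix \(\epsilon\in(0,c_\star)\) and \(\beta\in(0,1)\). In both the general and the Gaussian case, it is NP-hard to guarantee
\[
\loss(S)\le\frac{c_\star-\epsilon}{\nu\log(k/K)}
\]
on all instances with \(K\le k^\beta\) and \(k\) sufficiently large. This holds even when \(W^\star\) is a given \(0/1\) matrix, the weights are uniform, and each component consists of i.i.d.\ coordinates on a given block and zeros elsewhere.
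\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:hard}}

The reduction turns a multiplicative gap in coverage into an additive gap in its logarithm. Coverage gaps play a similar role in the hardness of Nash social welfare \cite{gkk}.

\paragraph{Step 1: The source problem.}
We use an extension of Feige's theorem \cite{feige} stated by Ezra, Feldman and Schlesinger \cite[Proposition~3.2]{efs}. Fix \(y_0>1\) and \(0<\zeta<1/e\). Given an integer \(h\) and a family \(\mathcal F\) of subsets of \(\{1,\dots,K\}\), each of size \(K/h\), it is NP-hard to distinguish two cases.
\begin{itemize}
\item \emph{Yes:} some \(h\) members cover all elements.
\item \emph{No:} for every \(y\le y_0\), any \(yh\) members cover at most a fraction \(1-e^{-y}+\zeta\) of the elements.
\end{itemize}
Take \(y_0=\log(1/\zeta)\), so that the second bound holds for all \(y\ge0\). By duplicating elements, we may assume that \(K\) exceeds any fixed constant. Put \(\alpha=1-1/e+\zeta\). Choose \(\zeta\) small and an integer \(r\ge1/\beta\) large, so that
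\begin{equation}\label{eq:choice}
\log(1/\alpha)>\frac{c_\star-\epsilon}{1-1/r}.
\end{equation}

\paragraph{Step 2: The instance.}
Let \(n=K^r\) and \(k=hn\). Since \(h\ge1\), we have \(K\le k^\beta\) and \(\log(k/K)\ge(1-1/r)\log n\).

Index the coordinates of \(z\) by pairs \((c,i)\) with \(c\le K\) and \(i\le n\). Component \(c\) has weight \(1/K\). Under it, the coordinates \((c,1),\dots,(c,n)\) are independent copies of \(\xi\), and the others are zero. Here \(\xi\) is a standard exponential minus one if \(\nu=1\), and a standard normal if \(\nu=2\).

For each \(A\in\mathcal F\) and \(i\le n\), create an action \((A,i)\) with row \(\sum_{c\in A}e_{(c,i)}\). For a menu \(S\), let \(\ell_c\) be the number of indices \(i\) such that \(S\) contains some \((A,i)\) with \(c\in A\). Put
\[
\mathrm{cov}(S)=\frac1{Kn}\sum_c\ell_c,\qquad f(\ell)=\E\max\{0,\xi_1,\dots,\xi_\ell\}.
\]
The function \(f\), interpolated linearly, is increasing and concave. Therefore
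\begin{equation}\label{eq:jensen}
V(S)=\frac1K\sum_cf(\ell_c)\le f\big(n\,\mathrm{cov}(S)\big).
\end{equation}

\paragraph{Step 3: Expected maxima.}
Let \(\gamma_{\mathrm E}\) be Euler's constant. The classical expansions \cite[Section~28.6]{cramer} are \(f(\ell)=\log\ell+\gamma_{\mathrm E}-1+o(1)\) for \(\nu=1\), and
\[
f(\ell)=\sqrt{2\log\ell}-\frac{\log\log\ell+\log(4\pi)-2\gamma_{\mathrm E}+o(1)}{2\sqrt{2\log\ell}}
\]
for \(\nu=2\). In both cases,
\begin{equation}\label{eq:extreme}
1-\frac{f(\alpha n)}{f(n)}=\frac{\log(1/\alpha)+o(1)}{\nu\log n}.
\end{equation}

\paragraph{Step 4: Distinguishing the cases.}
In the No case, suppose that a feasible menu has \(y_ih\) actions with index \(i\). The \(y_i\) have average at most one, so Jensen's inequality gives
\[
\mathrm{cov}(S)\le\frac1n\sum_i(1-e^{-y_i}+\zeta)\le\alpha .
\]
In the Yes case, using a cover at every index gives \(\OPT_k=f(n)\). By \eqref{eq:choice}, \eqref{eq:jensen} and \eqref{eq:extreme}, every menu with \(\mathrm{cov}(S)\le\alpha\) then violates the stated guarantee when \(K\) is large.

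An algorithm with that guarantee therefore returns a menu with \(\mathrm{cov}(S)>\alpha\) exactly in the Yes case. The instance has polynomial size, and \(\mathrm{cov}(S)\) is computed by counting.\hfill\(\square\)

\subsection{Lower bounds for a single component}

\begin{theorem}[One component]\label{thm:tight}
There is a universal \(c_0>0\) such that the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every sufficiently large even \(k\), there is an instance with \(z\sim\mathcal N(0,I_k)\) and \(M=3k/2\) on which \(\loss(G_k)\ge c_0/\log k\).
\item When \(z\) has independent centered standard exponential coordinates, it is NP-hard to guarantee a loss of at most \(c_0/\log^3k\) for all large \(k\).
\end{enumerate}
\end{theorem}

Thus the worst-case loss of Greedy under a single Gaussian law is \(\Theta(1/\log k)\). Also, the approximation scheme for a single log-concave law cannot be made fully polynomial unless \(\mathrm{NP}\subseteq\mathrm{BPP}\).

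\subsubsection*{Proof of Theorem~\ref{thm:tight}}

Steps 1--3 prove (a), and Step~4 proves (b).

\paragraph{Step 1: Centers and wings.}
Let \(n=k/2\), \(s_0=Q^{-1}(1/n)\sim\sqrt{2\log n}\), and \(\phi=1/s_0\). Split \(\R^k\) into \(n\) orthogonal planes. In each plane, place three unit rows: a \emph{center} at angle \(0\) and two \emph{wings} at angles \(\pm\phi\). Give the centers the smallest indices.

For \(s>0\), set
\[
a=1-Q(s),\qquad
\sigma=\frac1\pi\int_0^{\phi/2}e^{-s^2/(2\cos^2\theta)}\,d\theta,\qquad
\sigma'=\frac1\pi\int_0^{\phi}e^{-s^2/(2\cos^2\theta)}\,d\theta .
\]
Condition on the direction of \(z\) within one plane. If the nearest selected row is at angle \(\theta<\pi/2\) from it, the best reward exceeds \(s\) with probability \(e^{-s^2/(2\cos^2\theta)}\). Now integrate over the direction. All selected rewards in the plane are at most \(s\) with probability \(a-w\sigma\) for a center with \(w\in\{0,1,2\}\) wings, and with probability \(a-\sigma'\) for two wings alone.

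\paragraph{Step 2: Greedy takes every center.}
Suppose that the current menu consists of fewer than \(n\) centers. Adding an action from an unused plane multiplies \(\PP(X_S\le s)\) by \(a\). Adding a wing of a selected center multiplies it by \((a-\sigma)/a\). This factor is at least \(a\) by Slepian's inequality, since the two rewards are positively correlated.

So Greedy first selects all \(n\) centers, and then \(n\) wings. In \(G_k\), the number of planes with two wings equals the number with none. Since \((a-\sigma)^2\ge a(a-2\sigma)\),
\[
\PP(X_{G_k}\le s)\ge\big(a(a-2\sigma)\big)^{n/2}.
\]

\paragraph{Step 3: The wings alone are better.}
Let \(g=\sigma'-\sigma\). Then
\[
g\ge\frac\phi{2\pi}e^{-s^2/(2\cos^2\phi)},\qquad \sigma\le\frac\phi{2\pi}e^{-s^2/2},\qquad\sigma'\le\frac\phi\pi .
\]
For large \(k\) and all \(s>0\), these give \(\sigma^2\le g/4\) and \(2a-\sigma-\sigma'\ge1/2\). Hence
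\[
a(a-2\sigma)=(a-\sigma')^2+g(2a-\sigma-\sigma')-\sigma^2\ge(a-\sigma')^2(1+g/4).
\]
Compare \(G_k\) with the menu of all \(2n\) wings, using \(V(S)=\int_0^\infty\PP(X_S>s)\,ds\) and \((1+g/4)^{n/2}\ge1+ng/8\). We obtain
\[
\OPT_k-V(G_k)\ge\int_{s_0}^{s_0+1/s_0}(a-\sigma')^n\,\frac{ng}8\,ds .
\]
On this interval, \(a-\sigma'\ge1-2Q(s)\ge1-2/n\). Also \(s^2/(2\cos^2\phi)\le s_0^2/2+O(1)\), so \(g=\Omega(e^{-s_0^2/2}/s_0)=\Omega(1/n)\). The integral is therefore \(\Omega(1/s_0)\). Since \(\OPT_k=O(\sqrt{\log k})\), part (a) follows.

\paragraph{Step 4: Hardness for exponential states.}
By the gap hardness of three-dimensional matching \cite{petrank}, there is \(\zeta>0\) for which the following is NP-hard. Given \(k\) and a family of at least \(k\) triples, distinguish the case in which \(k\) triples are pairwise disjoint from the case in which at most \((1-\zeta)k\) are. We may assume that \(k\) is large.

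Use the indicator vectors of the triples as rows. Each \(X_j+3\) has tail \(p(x)=(1+x+x^2/2)e^{-x}\). We use Harris's inequality, which states that decreasing events under a product measure are positively correlated. For \(|S|=k\) and \(x\ge3\), it gives
\begin{equation}\label{eq:harris}
\PP(X_S+3\le x)\ge(1-p(x))^k,
\end{equation}
with equality for disjoint triples. In particular, \(\OPT_k=O(\log k)\).

Suppose that \(S\) contains \(\zeta k/2\) or more pairs of intersecting triples, with no triple in two pairs. Consider the interval on which \(1/k\le p(x)\le2/k\). Its length is at least \(\log2\), since \(-(\log p)'\le1\). On it, \(e^{-x}=\Omega(1/(k\log^2k))\).

Both sums in a pair exceed \(x\) whenever a shared exponential does. So on this interval both are at most \(x\) with probability at least
\[
1-2p(x)+e^{-x}\ge(1-p(x))^2\Big(1+\Omega\Big(\frac1{k\log^2k}\Big)\Big).
\]
Apply Harris's inequality to the pairs and the remaining single triples. It shows that \eqref{eq:harris} has slack \(\Omega(1/\log^2k)\) on the interval. If \(k\) disjoint triples exist, then \(\loss(S)=\Omega(1/\log^3k)\).

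Finally, suppose that \(k\) disjoint triples exist and that \(\loss(S)\le c_0/\log^3k\) for a small enough \(c_0\). Pad \(S\) to size \(k\), and remove intersecting pairs until none remain. Fewer than \(\zeta k/2\) pairs are removed. This leaves more than \((1-\zeta)k\) disjoint triples, which distinguishes the two cases.\hfill\(\square\)

\subsection{Light tails do not suffice}

\begin{theorem}[Sub-Gaussian states]\label{thm:subg}
For even \(k\to\infty\), there are instances in which \(z\) has mean zero, covariance between \(I/2\) and \(I\), and sub-Gaussian norm bounded by a universal constant, and yet \(\loss(G_k)\ge1/6-o(1)\).
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:subg}}

\paragraph{Step 1: The instance.}
Let \(k=2n\) and \(d=6n\). With probability \(1/2\), let \(z\) be uniform on \(\{-1,1\}^d\). Otherwise, let it be uniform on the \(2d\) vectors \(\pm\sqrt{\log d}\,e_i\). The covariance is \(\frac12(1+\frac{\log d}d)I\). The first component is sub-Gaussian. So is the second, because for a unit vector \(v\) it satisfies
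\[
\E e^{\langle v,z\rangle^2}=\frac1d\sum_id^{\,v_i^2}\le\frac1d\sum_i\big(1+(d-1)v_i^2\big)\le2 .
\]
Split the coordinates into \(n\) blocks of six. In each block, use as rows the indicators of \(\{1,2,3\}\), \(\{4,5,6\}\) and \(\{2,3,4,5\}\). If \(N(S)\) is the number of coordinates covered by \(S\), then
\[
V(S)=\theta N(S)+V_0(S),\qquad\theta=\frac{\sqrt{\log d}}{4d},
\]
where \(V_0\) is monotone and takes values in \([0,2]\).

\paragraph{Step 2: The greedy path.}
At most \(2/\theta=o(n)\) steps increase \(V_0\) by \(\theta\) or more. Every other step must maximize the increase in \(N\). During the first \(n\) steps an unused block is always available, so \(n-o(n)\) blocks receive their four-element set first.

The other \(n+o(n)\) actions of \(G_k\) each cover at most one new coordinate in these blocks. The remaining blocks contain \(o(n)\) coordinates. Thus \(V(G_k)\le\theta(5n+o(n))+2\), whereas \(\OPT_k\ge6n\theta\). Since \(n\theta\to\infty\), the claim follows.\hfill\(\square\)

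\section{Implications for Agentic LLM Systems and Broader Discussion}

\subsection{What the theory explains}

\paragraph{Why incremental shortlists work.}
Under Assumption~\ref{ass}, a shortlist built one tool at a time is nearly optimal for its length, however the tools overlap. It suffices that the list be much longer than the number of task families. The near-optimality of such lists is therefore not evidence of sparsity.

\paragraph{What sparsity still provides.}
A nearly optimal menu need not match the full library. Under a single Gaussian law, keeping \(\sqrt M\) actions retains a fraction \(1/\sqrt2-o(1)\) of the full value, and independent rewards show that no larger fraction can be promised. Sparsity is one way to close this gap.

\subsection{Other state distributions}

Theorems~\ref{thm:greedy} and~\ref{thm:reweighted} use centering only through the inequality \(\E_cX_j\ge0\). They therefore also cover affine rewards with nonnegative mean in each component.

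Multiplying a component by an independent positive scalar of finite mean only rescales \(V_c\). So the Gaussian bounds of these two theorems extend to centered elliptical components with finite first moments. These include states uniform on a sphere and multivariate \(t\) states. In contrast with Theorem~\ref{thm:subg}, heavy tails can thus be harmless.

\subsection{What remains open}

We do not know whether plain Greedy attains the constant \(c_\star\). The matching hardness result uses a growing number of components. For one log-concave component, we place the best polynomial-time loss only between the orders \(1/\log^3k\) and \(1/\log k\). We make no claim that the sample size in Theorem~\ref{thm:data}(b) is optimal.

\section{Conclusion}

In the contextual linear reward model with centered log-concave states, greedy pruning is asymptotically optimal for every reward matrix. Its worst-case relative loss is of order \(1/\log k\). For mixtures of \(K\) such laws, the best loss achievable in polynomial time is \((c_\star+o(1))/\log(k/K)\), and half of this for Gaussian components, unless \(\mathrm{NP}\subseteq\mathrm{BPP}\). Both upper bounds rest on Lemma~\ref{lem:redundancy}: in a large menu, most actions are cheaper to delete, by a logarithmic factor, than submodularity alone guarantees.

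\begin{thebibliography}{99}

\bibitem{majumdar}
A.~Majumdar.
\newblock Greedy is enough: Sparse action discovery in agentic LLMs.
\newblock arXiv:2601.08280, 2026.

\bibitem{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
\newblock An analysis of approximations for maximizing submodular set functions---I.
\newblock \emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem{feige}
U.~Feige.
\newblock A threshold of \(\ln n\) for approximating set cover.
\newblock \emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{chen}
W.~Chen, W.~Hu, F.~Li, J.~Li, Y.~Liu, and P.~Lu.
\newblock Combinatorial multi-armed bandit with general reward functions.
\newblock In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2016.

\bibitem{mehta}
A.~Mehta, U.~Nadav, A.~Psomas, and A.~Rubinstein.
\newblock Hitting the high notes: Subset selection for maximizing expected order statistics.
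\newblock In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2020.

\bibitem{segev}
D.~Segev and S.~Singla.
\newblock Efficient approximation schemes for stochastic probing and selection-stopping problems.
\newblock arXiv:2007.13121, 2020.

\bibitem{wilson}
J.~T. Wilson, F.~Hutter, and M.~P. Deisenroth.
\newblock Maximizing acquisition functions for Bayesian optimization.
\newblock In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2018.

\bibitem{zhou}
Q.~Zhou, M.~Kozdoba, and S.~Mannor.
\newblock Representative action selection for large action space bandit families.
\newblock arXiv:2505.18269, 2025.

\bibitem{de}
A.~De, S.~Nadimpalli, R.~O'Donnell, and R.~Servedio.
\newblock Sparsifying suprema of Gaussian processes.
\newblock In \emph{Symposium on Theory of Computing (STOC)}, 2026.

\bibitem{prekopa}
A.~Pr\'ekopa.
\newblock Logarithmic concave measures with application to stochastic programming.
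\newblock \emph{Acta Scientiarum Mathematicarum}, 32:301--316, 1971.

\bibitem{borell}
C.~Borell.
\newblock Convex measures on locally convex spaces.
\newblock \emph{Arkiv f\"or Matematik}, 12:239--252, 1974.

\bibitem{dry}
S.~Dughmi, T.~Roughgarden, and Q.~Yan.
\newblock From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions.
\newblock In \emph{Symposium on Theory of Computing (STOC)}, 2011.

\bibitem{jaggi}
M.~Jaggi.
\newblock Revisiting Frank--Wolfe: Projection-free sparse convex optimization.
\newblock In \emph{International Conference on Machine Learning (ICML)}, 2013.

\bibitem{rz}
A.~Rubinstein and J.~Zhao.
\newblock Budget-smoothed analysis for submodular maximization.
\newblock In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2022.

\bibitem{ehrhard}
A.~Ehrhard.
\newblock Sym\'etrisation dans l'espace de Gauss.
\newblock \emph{Mathematica Scandinavica}, 53:281--301, 1983.

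\bibitem{cn}
A.~Caplin and B.~Nalebuff.
\newblock Aggregation and imperfect competition: On the existence of equilibrium.
\newblock \emph{Econometrica}, 59(1):25--59, 1991.

\bibitem{vershynin}
R.~Vershynin.
\newblock \emph{High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\bibitem{gkk}
J.~Garg, P.~Kulkarni, and R.~Kulkarni.
\newblock Approximating Nash social welfare under submodular valuations through (un)matchings.
\newblock In \emph{Symposium on Discrete Algorithms (SODA)}, 2020.

\bibitem{efs}
T.~Ezra, M.~Feldman, and M.~Schlesinger.
\newblock On the (in)approximability of combinatorial contracts.
\newblock In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2024. Numbering follows arXiv:2311.18425.

\bibitem{cramer}
H.~Cram\'er.
\newblock \emph{Mathematical Methods of Statistics}.
\newblock Princeton University Press, 1946.

\bibitem{petrank}
E.~Petrank.
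\newblock The hardness of approximation: Gap location.
\newblock \emph{Computational Complexity}, 4:133--157, 1994.

\end{thebibliography}
\end{document}
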